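# A SHORT PROOF OF KÖRNER'S BOUND ON THE DEGREE OF ASYMMETRY

Claude

*Autonomous unpublished manuscript*

Körner proved that a distance matrix on $n\geqslant 3$ towns which satisfies the triangle inequality is equivalent to a non-negative matrix whose opposite entries differ by a factor of at most $n-1$. We write the transformation down explicitly and read off the bound, the non-negativity and the reduction of zero distances from one identity. The identity also shows when the bound is attained.

**1. Introduction.** Let $n\geqslant3$, and let $C=(c_{ij})$ be a real $n\times n$ matrix of distances between $n$ towns. No sign condition is imposed. We write $V(T)$ for the length of a tour $T$, $\bar T$ for the reversed tour, and $T_{\rm opt}$ for a shortest tour. The diagonal occurs in no tour, so we put $c_{ii}=0$.

The *triangle inequality* is the condition

$$c_{ij}+c_{jk}-c_{ik}\geqslant 0 \tag{1}$$

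for distinct $i,j,k$. It then holds for all $i,j,k$. Indeed, the only non-trivial new case is $c_{ij}+c_{ji}\geqslant0$, which is the sum of (1) for $(i,j,k)$ and $(j,i,k)$, with $k$ any third town.

For symmetric matrices satisfying (1), the algorithm of Christofides [2] has guarantee $1.5$. Frieze, Galbiati and Maffioli [3] extended this to $1.5\varrho$ when $c_{ji}\leqslant\varrho c_{ij}$ for all $i,j$. Condition (1) places no bound on $\varrho$. The main theorem of Körner ([7], Lemmas 1 and 2) is that, under (1), one can reach $\varrho\leqslant n-1$ by making the matrix pseudosymmetric, without changing the length of any tour. The subject was continued by Jeromin and Körner [4], [5].

The proof in [7] finds the transformation by minimizing a quadratic function and arguing by contradiction. It obtains the bound by summing triangle inequalities, ordering the towns by their row sums, and treating the remaining half of the pairs by transposition. Non-negativity and zero distances are then handled separately.

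We keep Körner's idea of summing over a third town. Our observation is that when two such sums are added, pseudosymmetry cancels all the row and column sums. The resulting identity contains all three assertions. Section 2 gives the whole proof, which uses no outside result.

**2. The pseudosymmetric form.** Put

$$e_i:=\sum_{k=1}^n(c_{ik}-c_{ki}),\qquad i=1,\dots,n.$$

Definition ([7]). The matrix $C$ is *pseudosymmetric* if $e_1=\dots=e_n=0$.

Two matrices $C$ and $C'$ are *equivalent* if, for some real $u_1,\dots,u_n$,

$$c'_{ij}=c_{ij}-u_i+u_j,\qquad i,j=1,\dots,n. \tag{2}$$

The $u_i$ cancel in the length of a tour and in the left side of (1). So (2) preserves tour lengths and the triangle inequality.

LEMMA 1. *For every $C$, the choice $u_i=e_i/(2n)$ in (2) gives a pseudosymmetric matrix $C^*$.*

Proof. Transformation (2) replaces $e_i$ by $e_i-2nu_i+2\sum_k u_k$. This is zero for our choice, because $\sum_k e_k=0$. ∎

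If $C$ satisfies (1), the next lemma therefore applies to $C^*$.

LEMMA 2. *Let $C$ be pseudosymmetric and satisfy (1), and let $i\ne j$. Then:*

(a) $c_{ji}\leqslant(n-1)\,c_{ij}$;

(b) $c_{ij}\geqslant0$;

(c) *if $c_{ij}=0$, then rows $i$ and $j$ are equal, columns $i$ and $j$ are equal, and the problem reduces to the one on the $n-1$ towns other than $j$. The two optimal values agree, and inserting $j$ after $i$ turns an optimal tour of the smaller problem into one of the larger.*

Proof. Since $e_i=e_j=0$, we have

$$\sum_{k=1}^n\Big[(c_{ij}+c_{jk}-c_{ik})+(c_{ki}+c_{ij}-c_{kj})\Big]=2nc_{ij}+e_j-e_i=2nc_{ij}. \tag{3}$$

Each expression in round brackets is non-negative by (1), which gives (b).

The summands with $k=i$ and $k=j$ both equal $c_{ij}+c_{ji}$. Hence $c_{ij}+c_{ji}\leqslant nc_{ij}$, which is (a).

If $c_{ij}=0$, every round bracket vanishes, that is, $c_{jk}=c_{ik}$ and $c_{ki}=c_{kj}$ for all $k$. Inserting $j$ after $i$ in a tour of the other towns thus costs nothing, while by (1) deleting $j$ from a tour never lengthens it. This gives (c). ∎

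For $C$ satisfying (1), the *degree of asymmetry* $\varrho^*$ is the largest quotient $c^*_{ij}/c^*_{ji}$ with $c^*_{ji}\ne0$. We put $\varrho^*=1$ if $C^*=0$. By Lemma 2, the matrix $C^*$ is non-negative, its zeros occur in opposite pairs, and

$$c^*_{ji}\leqslant\varrho^*c^*_{ij}\quad\text{for all } i,j,\qquad\qquad \varrho^*\leqslant n-1. \tag{4}$$

This completes the proof of Körner's theorem.

Remarks. 1. The expression in the proof of Lemma 1 vanishes for all $i$ only if $u_i-e_i/(2n)$ is independent of $i$. So $C^*$ is the only pseudosymmetric matrix equivalent to $C$, and it coincides with the matrix constructed in [7].

2. The formula for $u$ is not new. It solves the linear system displayed in [7], and it is the familiar row-mean (Borda) solution of least-squares ranking on a complete graph; see [6].

3. The assumption $n\geqslant3$ is tacit in [7]. For $n=2$ there are no three distinct towns, and $c_{12}=c_{21}=-1$ violates (b).

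**3. Approximate tours.** For completeness we derive the approximation guarantee of [7]. The argument in this section is Körner's. The choice of the cheaper orientation is also used in [1, Section 5.1].

The matrix $F:=C+C^{T}$ is symmetric. If $C$ satisfies (1), then $F$ is non-negative and satisfies (1), so any algorithm for the symmetric metric problem can be run on it.

LEMMA 3. *Let $\lambda_s\geqslant1$, and let $T$ be a tour whose $F$-length is at most $\lambda_s$ times the least $F$-length. Orient $T$ so that $V(T)\leqslant V(\bar T)$. Then*

$$V(T)+V(\bar T)\leqslant\lambda_s\big(V(T_{\rm opt})+V(\bar T_{\rm opt})\big). \tag{5}$$

*If $C$ satisfies (1), then also*

$$V(T)\leqslant\tfrac12(1+\varrho^*)\lambda_sV(T_{\rm opt})\leqslant\tfrac n2\lambda_sV(T_{\rm opt}).$$

Proof. The $F$-length of any tour $S$ is $V(S)+V(\bar S)$, which gives (5). The left side of (5) is at least $2V(T)$. Under (1), measuring lengths in $C^*$ and using (4), we get $0\leqslant V(T_{\rm opt})$ and $V(\bar T_{\rm opt})\leqslant\varrho^*V(T_{\rm opt})$. The last two inequalities of the lemma follow. ∎

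If $V(\bar T)=rV(T)$ and $V(\bar T_{\rm opt})=\xi V(T_{\rm opt})$ with $r\geqslant1$, then (5) becomes the estimate of [7, Lemma 3], with the factor $\lambda_s(1+\xi)/(1+r)$.

**4. The extreme case.** Identity (3) also accounts for the slack in the bound.

LEMMA 4. (a) *Under the assumptions of Lemma 2, $c_{ji}=(n-1)c_{ij}$ holds if and only if*

$$c_{ik}=c_{ij}+c_{jk}\quad\text{and}\quad c_{kj}=c_{ki}+c_{ij}\qquad\text{for all } k\ne i,j.$$

(b) *For every $n\geqslant3$ there is a matrix satisfying (1) for which no equivalent matrix $C'$ has $c'_{ji}\leqslant\varrho c'_{ij}$ for all $i,j$ with a constant $\varrho<n-1$.*

Proof. (a) By (3), the non-negative round brackets with $k\neq i,j$ add up to $2\big((n-1)c_{ij}-c_{ji}\big)$.

(b) Let $c_{ij}\in\{0,\dots,n-1\}$ be the residue of $j-i$ modulo $n$. These are the shortest-path distances on a directed cycle, so (1) holds. In every equivalent matrix, the tour $(1,2,\dots,n)$ has length $n$ and its reverse has length $n(n-1)$. Summing $c'_{ji}\leqslant\varrho c'_{ij}$ along this tour gives $\varrho\geqslant n-1$. ∎

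The matrix in (b) is, up to transposition and scaling, the pseudosymmetric form of example (3) in [7]. The comparison of a tour with its reverse is as in Remark 3 there.

**5. Concluding remarks.** The proof in Section 2 needs no minimization, no ordering of the towns and no case distinction between pairs. The comparison made here is with [7], which contains the only earlier proof known to me. I have not been able to consult the full texts of [4] and [5].

Section 3 of [7] also asserts in passing that $\varrho^*\leqslant\varrho$, where $\varrho$ is the largest quotient of opposite entries of the original matrix. This is not part of Lemmas 1 and 2, and it fails in general. The matrix

$$C=\begin{bmatrix}0&1&2\\1&0&3\\3&2&0\end{bmatrix}\qquad\text{has}\qquad C^*=\frac16\begin{bmatrix}0&8&13\\4&0&17\\17&13&0\end{bmatrix}.$$

It satisfies (1), with $\varrho=3/2$ and $\varrho^*=2$. Nothing is lost for the algorithm: for non-negative $C$, the proof of Lemma 3 works equally with any $\varrho$ such that $c_{ji}\leqslant\varrho c_{ij}$ for all $i,j$. The smaller of the two constants may therefore be used.
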